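# Sharp Bounds on the Generalisation Benefit of Equivariance in Kernel and Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a trained predictor over a symmetry group of the task lowers its risk. For kernel ridge regression with an invariant target, Elesedy bounded the expected reduction from below, with an explicit term of order at most $1/n$. We replace that term by upper and lower bounds in terms of the effective dimension of the non-equivariant part of the model. The bounds need no further assumptions, hold at every sample size and ridge level, and extend to equivariance and matrix-valued kernels. Their constants cannot be improved.

We also identify the whole reduction asymptotically, and show that for Sobolev kernels it stays bounded away from zero as the ridge vanishes. For least squares we remove the Gaussian assumption and determine the smallest possible benefit of equivariance in the proportional limit.

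## 1 Introduction

### 1.1 Motivation

Suppose a compact group $\mathcal G$ preserves the input distribution of a regression problem and the target is equivariant. If $\mathcal Qf$ is the group average of a predictor $f$ and $R$ is the risk, the *generalisation gap*
$$\Delta=R[f]-R[\mathcal Qf]$$
is non-negative. We ask how large it is when $f$ is learned from $n$ examples.

For invariance, and kernel ridge regression with a bounded scalar kernel $k$ and ridge $\rho$, Elesedy [1, Theorem 5.2] proved
$$\mathbb E[\Delta]\ \ge\ \mathcal E+\sigma^2\,\frac{n\operatorname{Tr}(PT^2)}{(nM+\rho)^2}.\tag{1.1}$$
Here $\mathcal E\ge0$ is the expected gap without noise, $\sigma^2$ is the noise variance, $M=\sup_xk(x,x)$, $T$ is the integral operator of $k$, and $P=1-\mathcal Q$. The trace is written $\|k^\perp\|^2_{L_2(\mu\otimes\mu)}$ in [1].

This proves a strict benefit but can greatly underestimate it. The second term is $O(1/n)$ however rich the kernel is. For the linear kernel in dimension $d\asymp n$ it is too small by a factor of order $d^2$. Both repairing this loss and treating equivariance are left open in [1, Sections 5.2.4 and 7.4].

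### 1.2 Overview

Our main result, Theorem 4.1, says that for invariant and equivariant targets alike
$$\Big(1-\frac{M}{4(M+\rho)}\Big)\sigma^2V_*\ \le\ \mathbb E[\Delta]-\mathcal E\ \le\ \Big(1+\frac M\rho\Big)^2\sigma^2V_*,$$
where
$$V_*=n\operatorname{Tr}\Big(PT^2\big((n-1)T+M+\rho\big)^{-2}\Big).$$
The left constant always exceeds $3/4$, and it becomes $1$ if $\mathcal Q$ commutes with $T$. The term in (1.1) is what remains of $V_*$ when each eigenvalue in the denominator is replaced by its upper bound $M$. Theorem 4.2 shows that all three constants are optimal for every $M$ and $\rho$.

Theorem 4.3 gives a second lower bound, suited to small ridges, and Theorem 4.4 controls $\mathcal E$. For Sobolev kernels of smoothness $s$ in dimension $d$, the order $1/n$ in (1.1) improves to
$$\min\big\{1,\ n^{-1}(n/\rho)^{d/2s}\big\}.$$

Section 5 concerns least squares, for which [1, Theorem 4.7] computes the gap under Gaussian inputs. Theorem 5.1 gives a lower bound for every non-degenerate invariant input distribution and shows that it is asymptotically attained.

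### 1.3 Preliminaries

**Group and averaging.** A compact second countable Hausdorff group $\mathcal G$, with Haar probability measure $dg$, acts measurably on a Polish space $\mathcal X$ and preserves a probability measure $\mu$. It acts on $\mathbb R^p$ by an orthogonal representation $\psi$ with character $\chi_\psi$. On $L_2=L_2(\mu;\mathbb R^p)$ the operator
$$\mathcal Qf(x)=\int_{\mathcal G}\psi(g)^{-1}f(gx)\,dg$$
is the orthogonal projection onto the equivariant functions [1, Section 3.1]. Invariance is the case of trivial $\psi$.

**Kernel.** Let $\mathcal H$ be a separable Hilbert space of measurable functions $\mathcal X\to\mathbb R^p$ with bounded evaluation maps $E_x$. Its kernel is $k(x,y)=E_xE_y^*$. For $X\sim\mu$ we assume that $\mathbb E\operatorname{Tr}k(X,X)<\infty$ and that, for some $M>0$,
$$\mathbb E\big[h(X)^\top k(X,X)h(X)\big]\le M\,\mathbb E\|h(X)\|^2\qquad\text{for all }h\in\mathcal H.\tag{1.2}$$
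A bounded kernel satisfies this with $M=\sup_x\|k(x,x)\|_{\rm op}$, so the setting of (1.1) is included.

Let $\iota:\mathcal H\to L_2$ be the inclusion. The operators $T=\iota\iota^*$ and $\Sigma=\iota^*\iota=\mathbb E[E_X^*E_X]$ are trace class. By Jensen's inequality and (1.2),
$$\|\Sigma h\|^2\le\mathbb E\|E_X^*E_Xh\|^2\le M\langle h,\Sigma h\rangle,$$
so $\|T\|_{\rm op}\le M$. We write $\preceq$ for the order on self-adjoint operators and identify scalars with multiples of the identity.

**Data.** The inputs $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. from $\mu$. The labels are $Y_i=f^\star(X_i)+\xi_i$, with $f^\star\in L_2$ equivariant, $\mathbb E[\xi_i\mid\mathbf X]=0$ and $\mathbb E[\xi_i\xi_j^\top\mid\mathbf X]=\sigma^2\delta_{ij}I_p$. The squared-error risk is $R[f]=\|f-f^\star\|_\mu^2+p\sigma^2$, so $\Delta=\|Pf\|_\mu^2$.

**Estimator.** Let $E:\mathcal H\to\mathbb R^{np}$ stack the maps $E_{X_i}$, and let $u(\mathbf X)$ stack the values $u(X_i)$. For $\rho>0$ put
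$$K=EE^*,\qquad S=E^*E,\qquad J=(S+\rho)^{-1},\qquad J_0=(n\Sigma+\rho)^{-1}.$$
The minimiser of $\sum_i\|f(X_i)-Y_i\|^2+\rho\|f\|_{\mathcal H}^2$ is $f=JE^*\mathbf Y$. Its noiseless version is $f_0=JE^*f^\star(\mathbf X)$. Integrating out the noise gives
$$\mathbb E[\Delta]=\mathcal E+\sigma^2V,\qquad \mathcal E=\mathbb E\|P\iota f_0\|_\mu^2,\qquad V=\mathbb E\|P\iota JE^*\|_{\rm HS}^2=\operatorname{Tr}(PW),\tag{1.3}$$
where $W=\iota\,\mathbb E[JSJ]\,\iota^*$ is the *noise operator*. Throughout,
$$m=M+\rho,\qquad\theta=1-\frac M{4m},\qquad w(t)=\frac{nt^2}{((n-1)t+m)^2},\qquad V_*=\operatorname{Tr}(Pw(T)).$$

## 2 Related Literature

### 2.1 Symmetry and Generalisation

The closest work is the thesis [1], which revises results of Elesedy and Zaidi [2] and Elesedy [3]. To our knowledge, (1.1) is the best previous lower bound on the gap for arbitrary bounded kernels and sample sizes.

Mei, Misiakiewicz and Montanari [4] obtain high-dimensional asymptotics for inner product kernels on the sphere and hypercube. Bietti, Venturi and Bruna [5] and Tahmasebi and Jegelka [6] give risk bounds and rates for invariant kernels on spheres and manifolds. Lawrence et al. [7] extend the invariant linear calculation of [2] to Gaussian inputs with general covariance. The papers [8, 9] study how many group elements are needed to approximate the full average. None of these bounds the gap from below for a general kernel.

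### 2.2 Random Design Regression

Most work on ridge regression concerns the total variance $\operatorname{Tr}W$. Upper bounds by effective dimensions appear in [10, 11], and Mourtada and Rosasco [11] obtain factors of $1+M/\rho$ like ours. Lower bounds and deterministic approximations are available under assumptions on the features or eigenfunctions [12, 13, 14]. An estimate of $\operatorname{Tr}W$ does not bound $\operatorname{Tr}(PW)$ from below, so we prove inequalities for $W$ itself.

Several of our tools are borrowed. Lemma 3.1 is an operator form of the Gaussian process learning curve bounds of Ferrari-Trecate, Williams and Opper [15] and Opper and Vivarelli [16]. Condition (1.2) is the moment condition of Bach and Moulines [17]. The passage from a squared resolvent to a resolvent by Cauchy–Schwarz is used in [12], and monotonicity of the variance in $\rho$ is used in [14]. Section 5 extends the leave-one-out argument of Mourtada [18].

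## 3 General Theory: The Noise Operator

**Summary.** We bound $W$ on both sides by multiples of $w(T)$. The group plays no part in this section.

Let $L_0$ be the closure of $\iota\mathcal H$ in $L_2$. It contains the range of $T$. Define a bounded positive operator $B$ on $L_0$ by
$$\langle u,Bu'\rangle_\mu=\tfrac1n\,\mathbb E\big[u(\mathbf X)^\top(K+\rho)^{-1}u'(\mathbf X)\big].$$

**Lemma 3.1.** On $L_0$ we have $((n-1)T+m)^{-1}\preceq B\preceq(nT+\rho)^{-1}$. Consequently
$$\mathbb E[\rho J]\preceq m(n\Sigma+m)^{-1},\qquad\mathbb E[SJ]\preceq n\Sigma(n\Sigma+\rho)^{-1}.\tag{3.1}$$

*Proof.* For $h\in\iota\mathcal H$, completing the square gives
$$u(\mathbf X)^\top(K+\rho)^{-1}u(\mathbf X)\ge2h(\mathbf X)^\top u(\mathbf X)-h(\mathbf X)^\top(K+\rho)h(\mathbf X).$$
In expectation, the off-diagonal blocks of $K$ contribute $n(n-1)\langle h,Th\rangle$. The diagonal blocks contribute at most $nM\|h\|^2$ by (1.2). Hence
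$$\langle u,Bu\rangle\ge2\langle h,u\rangle-\langle h,((n-1)T+m)h\rangle,$$
and the supremum over the dense set $\iota\mathcal H$ gives the lower bound.

For the upper bound, apply (A1) of the appendix to $E$ and then to $\sqrt n\,\iota$:
$$
\begin{aligned}
n\rho\langle u,Bu\rangle&=\mathbb E\min_{h\in\mathcal H}\big\{\|u(\mathbf X)-Eh\|^2+\rho\|h\|^2\big\}\\
&\le\min_{h\in\mathcal H}\big\{n\|u-\iota h\|^2+\rho\|h\|^2\big\}=n\rho\langle u,(nT+\rho)^{-1}u\rangle.
\end{aligned}
$$
Finally, $1-\rho J=SJ=E^*(K+\rho)^{-1}E$ has expectation $n\iota^*B\iota$. Together with $(nT+m)^{-1}\preceq B\preceq(nT+\rho)^{-1}$, this gives (3.1). ∎

**Theorem 3.2.** For every $n\ge1$ and $\rho>0$,
$$\theta\,w(T)\ \preceq\ nTB^2T\ \preceq\ W\ \preceq\ (m/\rho)^2\,w(T).$$

*Proof.* **Middle inequality.** Fix $u\in L_2$ and put $a=EJ\iota^*u=(K+\rho)^{-1}(Tu)(\mathbf X)$. For any $h\in L_0$,
$$\langle u,Wu\rangle=\mathbb E\|a\|^2\ge\mathbb E\big[2h(\mathbf X)^\top a-\|h(\mathbf X)\|^2\big]=2n\langle h,BTu\rangle-n\|h\|^2.$$
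Take $h=BTu$.

**Left inequality.** Squaring does not preserve the operator order, so the lower bound on $B$ is not enough and we use both sides of Lemma 3.1. They give $B^{-1}=C+D$, where $C=(n-1)T+\rho$ and $0\preceq D\preceq M$. Since $\|D-M/2\|_{\rm op}\le M/2$, for $u\in L_0$
$$\|B^{-1}u\|\le\|(C+\tfrac M2)u\|+\tfrac M2\|u\|.$$
Use $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$ and the identity $\frac{\theta M^2}{4(1-\theta)}=M(\rho+\frac34M)$. As $C\succeq\rho$,
$$\theta B^{-2}\preceq(C+\tfrac M2)^2+M(\rho+\tfrac34M)\preceq(C+\tfrac M2)^2+M(C+\tfrac34M)=(C+M)^2.$$
Inversion reverses the order, so $B^2\succeq\theta(C+M)^{-2}$. Multiply by $\sqrt n\,T$ on both sides.

**Right inequality.** Put $A=SJ$, so that $\rho JSJ=A(1-A)$. If $h=h_1+h_2$ in $\mathcal H$, expanding shows that
$$\langle h_1,(1-A)h_1\rangle+\langle h_2,Ah_2\rangle-\langle h,A(1-A)h\rangle=\|(1-A)h_1-Ah_2\|^2\ge0.$$
Choose $h_2=m(n\Sigma+m)^{-1}h$, take expectations and use (3.1). This yields $\rho\,\mathbb E[JSJ]\preceq q(n\Sigma)$, where
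$$q(s)=\frac s{(s+m)^2}\Big(\frac{ms}{s+m}+\frac{m^2}{s+\rho}\Big)\le\frac s{(s+m)^2}\cdot\frac{m(s+m)}{s+\rho}\le\frac{m^2}\rho\cdot\frac s{(s+m)^2}.$$
Therefore $W\preceq(m/\rho)^2nT^2(nT+m)^{-2}\preceq(m/\rho)^2w(T)$. ∎

## 4 Kernel Methods

**Summary.** We deduce the main theorem and prove that its constants are optimal. We then examine the two terms of (1.3) and work out the linear and Sobolev kernels.

### 4.1 Generalisation Benefit of Equivariance

**Theorem 4.1.** In the setting of Section 1.3, for every $n\ge1$ and $\rho>0$,
$$\mathcal E+\theta\sigma^2V_*\ \le\ \mathbb E[\Delta]\ \le\ \mathcal E+(1+M/\rho)^2\sigma^2V_*.$$
If $\mathcal QT=T\mathcal Q$, then $\theta$ may be replaced by $1$. The lower bounds also hold for $\mathbb E[R[f]-R[f']]$ whenever $\mathbb E R[f']\le\mathbb E R[\mathcal Qf]$.

*Proof.* The first claim follows from (1.3) on taking the trace of Theorem 3.2 against $P$.

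If $\mathcal Q$ and $T$ commute, the range of $P$ has an orthonormal basis of eigenvectors of $T$. Let $u$ be one of them, with eigenvalue $t>0$. Then $u\in L_0$, and Theorem 3.2 and Lemma 3.1 give
$$\langle u,Wu\rangle\ge nt^2\|Bu\|^2\ge nt^2\langle u,Bu\rangle^2\ge w(t).$$
Summing over the basis gives $V\ge V_*$. The last claim is immediate. ∎

The factor $\theta$ costs nothing relative to (1.1). Indeed $B\succeq(nM+\rho)^{-1}$, so the inequality $W\succeq nTB^2T$ also returns (1.1) itself.

### 4.2 Optimality

The constants are already optimal for invariance on finite sets.

**Theorem 4.2.** Fix $M,\rho>0$. Consider problems with $\mathcal X$ finite, $\mathcal G$ finite and cyclic, $p=1$, $\psi$ trivial and $\max_xk(x,x)\le M$.

1. For each $n$ and $t\in(0,M]$ there is a sequence of such problems in which $\mathcal QT=T\mathcal Q$, the operator $PT$ has rank one with eigenvalue $t$, and $V\to w(t)=V_*$.
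2. Over all $n$ and all such problems with $V_*>0$,
$$\inf V/V_*=\theta,\qquad\sup V/V_*=(1+M/\rho)^2.$$

By part 1, any non-negative function $\tilde w$ such that $V\ge\operatorname{Tr}(P\tilde w(T))$ in all commuting problems satisfies $\tilde w\le w$ on $(0,M]$.

*Proof.* All measures below are uniform.

**Part 1.** Let $\mathcal X=\{\pm1\}\times\{1,\dots,L\}$, let $\mathsf C_2$ flip the sign, and set
$$k((x,z),(x',z'))=t\,xx'+(M-t)\mathbf 1\{z=z'\}.$$
With $u(x,z)=x$ we have $T=t\,u\otimes u+\frac{M-t}L\mathcal Q$, so $PT=t\,u\otimes u$ and $V=t^2\,\mathbb E\|(K+\rho)^{-1}u(\mathbf X)\|^2$. When the sampled $z_i$ are distinct, $u(\mathbf X)$ is an eigenvector of $K+\rho$ with eigenvalue $(n-1)t+m$. This event has probability tending to one as $L\to\infty$, and the squared norm is always at most $n/\rho^2$. Hence $V\to w(t)$.

**The supremum.** On $\{\pm1\}$ take $k(x,x')=t\,xx'$. Then $V=nt^2/(nt+\rho)^2$, so $V/V_*\to(m/\rho)^2$ as $t\to0$.

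**The infimum.** Let $\mathcal X=\mathsf C_q\times\{1,\dots,L\}$, with $\mathsf C_q$ translating the first coordinate. Take $F\subset\mathsf C_q$ of measure $\pi\in(0,1)$ and put
$$b=\frac{\mathbf 1_F-\pi}{\sqrt{\pi(1-\pi)}},\qquad\varphi=(1,b)^\top,\qquad v=(\sqrt\pi,\sqrt{1-\pi})^\top.$$
The functions $1$ and $b$ are orthonormal, the first is invariant, and $Pb=b$. Also $\mathbf 1_F\varphi=vv^\top\varphi$. For a positive definite $2\times2$ matrix $\Theta$, define
$$k((x,z),(x',z'))=\tfrac1n\varphi(x)^\top\Theta\varphi(x')+\eta\,\mathbf 1_F(x)\mathbf 1_F(x')\mathbf 1\{z=z'\},$$
where $\eta=M-\frac1n\max\varphi^\top\Theta\varphi$. This kernel is admissible for large $n$.

First let $L\to\infty$. The sections of the second summand have $L_2$ norm at most $M/\sqrt L$, and its integral operator has Hilbert–Schmidt norm at most $M/\sqrt L$. The $z_i$ are distinct with probability tending to one. In the limit, therefore, the second summand affects only the diagonal of $K$. If $\Phi$ has rows $\varphi(x_i)^\top$, the limiting values are
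$$nV=\tfrac1n\mathbb E\|(K+\rho)^{-1}\Phi\Theta e_2\|^2,\qquad nV_*=\big\|(\tfrac{n-1}n\Theta+m)^{-1}\Theta e_2\big\|^2,$$
with $K=\frac1n\Phi\Theta\Phi^\top+\eta\operatorname{diag}(\mathbf 1_F(x_i))$.

Next let $n\to\infty$. We have
$$(K+\rho)\Phi=\Phi\big(\Theta\,\tfrac1n\Phi^\top\Phi+\rho+\eta vv^\top\big),$$
and $\frac1n\Phi^\top\Phi\to I$ almost surely. The integrand in $nV$ is at most $\rho^{-2}\max(\varphi^\top\Theta e_2)^2$. Put
$$\tau=M/m,\qquad\Lambda=m\Theta^{-1},\qquad H=(1-\tau)I+\tau vv^\top.$$
By bounded convergence,
$$\inf\frac V{V_*}\le\frac{\|(I+\Lambda H)^{-1}e_2\|^2}{\|(I+\Lambda)^{-1}e_2\|^2}.\tag{4.1}$$
Since $H$ is positive definite, (4.1) extends by continuity to all $\pi\in(0,1)$ and all positive semi-definite $\Lambda$.

Take $\Lambda=\epsilon^{-1}aa^\top$ with $a=e_2-\epsilon ce_1$. As $\epsilon\to0$,
$$(I+\Lambda H)^{-1}e_2=e_2-\frac{a^\top He_2}{\epsilon+a^\top Ha}\,a=\epsilon\Big(c,\ \frac{1-cH_{12}}{H_{22}}\Big)^\top+O(\epsilon^2).$$
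The same formula with $H=I$ gives $\epsilon(c,1)^\top+O(\epsilon^2)$. Choose $c=\sqrt{3-\tau}$ and $\pi=1/(4-\tau)$. Then
$$H_{12}=\frac{\tau c}{4-\tau},\qquad H_{22}=\frac{4-2\tau}{4-\tau},\qquad\frac{1-cH_{12}}{H_{22}}=1-\frac\tau2.$$
The right side of (4.1) tends to
$$\frac{3-\tau+(1-\tau/2)^2}{4-\tau}=1-\frac\tau4=\theta.$$
The reverse inequalities are Theorem 4.1. ∎

One can also insist that $\max_xk(x,x)=M$. It suffices to adjoin a fixed point $*$ of vanishing mass, with $k(*,*)=M$ and $k(*,x)=0$ elsewhere.

### 4.3 Discussion of Theorem 4.1

#### 4.3.1 Variance Term

Define the non-equivariant effective dimension
$$N^\perp(\lambda)=\operatorname{Tr}\big(PT^2(T+\lambda)^{-2}\big).$$
For $0\le t\le M$ we have $nt+\rho\le(n-1)t+m\le\frac m\rho(nt+\rho)$. Theorem 4.1 therefore gives
$$\theta\,(\rho/m)^2N^\perp(\rho/n)\le nV\le(m/\rho)^2N^\perp(\rho/n).\tag{4.2}$$
This determines $V$ up to universal constants when $\rho\ge M$, and asymptotically when $\rho/M\to\infty$.

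For $\rho\ll M$ the lower bound $\theta V_*$ saturates, and Theorem 4.2 shows that improving it needs more information about the kernel. One moment of the ridge leverage function suffices. Let
$$\ell(\lambda)^2=\mathbb E\big\|E_X(\Sigma+\lambda)^{-1}E_X^*\big\|_{\rm HS}^2.$$

**Theorem 4.3.** For every $\lambda\ge\rho/n$,
$$\sqrt V\ \ge\ \sqrt{\frac{N^\perp(\lambda)}n}-\frac73\cdot\frac{\ell(\lambda)}n.$$

*Proof.* We may assume $\ell(\lambda)<\infty$. Since $JSJ$ decreases in $\rho$, we may also assume $\rho=n\lambda$. Set
$$C=J_0^{1/2}(S+\rho)J_0^{1/2},\qquad O=EJ_0^{1/2}C^{-1/2},\qquad\Phi=\sqrt n\,J_0^{1/2}\iota^*P.$$
Both $O$ and $\Phi$ are contractions, because $S\preceq S+\rho$ and $n\Sigma\preceq J_0^{-1}$. Moreover $OC^{-1/2}\Phi=\sqrt nEJ\iota^*P$ and $OC^{1/2}\Phi=\sqrt nEJ_0\iota^*P$, so
$$\mathbb E\|OC^{-1/2}\Phi\|_{\rm HS}^2=nV,\qquad\mathbb E\|OC^{1/2}\Phi\|_{\rm HS}^2=N^\perp(\lambda).$$
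The operator $C-1$ is the centred sum of the independent terms $J_0^{1/2}E_{X_i}^*E_{X_i}J_0^{1/2}$. Thus $\zeta=\|C-1\|_{\rm HS}$ satisfies $\mathbb E\zeta^2\le\ell(\lambda)^2/n$.

Small eigenvalues of $C$ can occur, but they are few and can be projected away. Let $\Pi$ be the spectral projection of $C$ for the eigenvalues below $1/4$. Let $U$ be the orthogonal projection onto the range of $O\Pi$. As $(1-U)O\Pi=0$,
$$(1-U)OC^{-1/2}\Phi-O\Phi=(1-U)O(C^{-1/2}-1)(1-\Pi)\Phi-UO\Phi.$$
The two terms on the right have orthogonal ranges. In terms of the eigenvalues $\nu$ of $C$, the squared Hilbert–Schmidt norm of this operator is at most
$$\sum_{\nu\ge1/4}(\nu^{-1/2}-1)^2+\#\{\nu<1/4\}\le\tfrac{16}9\zeta^2.$$
Here we used $|\nu^{-1/2}-1|=|\nu-1|/(\nu+\sqrt\nu)$. Also $\|C^{1/2}-1\|_{\rm HS}\le\zeta$. Hence
$$\|OC^{1/2}\Phi\|_{\rm HS}\le\|O\Phi\|_{\rm HS}+\zeta\le\|OC^{-1/2}\Phi\|_{\rm HS}+\tfrac73\zeta.$$
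Apply Minkowski's inequality and divide by $\sqrt n$. ∎

#### 4.3.2 Bias Term

Call $k$ *unitary* if $k(gx,gy)=\psi(g)k(x,y)\psi(g)^\top$ for all $g,x,y$. For such kernels, the variance term controls the entire gap.

**Theorem 4.4.** Suppose $k$ is unitary, $\sup_x\|k(x,x)\|_{\rm op}\le M$ and $f^\star\in\mathcal H$. Then $\mathcal E\le M\|f^\star\|_{\mathcal H}^2V$, and
$$\sigma^2V_*\le\mathbb E[\Delta]\le(1+M/\rho)^2\big(\sigma^2+M\|f^\star\|_{\mathcal H}^2\big)V_*.$$
If also $\iota$ is injective and $\sigma>0$, then as $\rho\to\infty$ and $\rho/n\to0$,
$$\mathbb E[\Delta]=(1+o(1))\,\sigma^2N^\perp(\rho/n)/n.$$

Injectivity of $\iota$ holds under the standing assumptions of [1, Chapter 5].

*Proof.* The map $U_gh=\psi(g)h(g^{-1}\,\cdot)$ sends $k(\cdot,y)a$ to $k(\cdot,gy)\psi(g)a$. It preserves inner products of these functions, so it is unitary on $\mathcal H$. It is also unitary on $L_2$ and is intertwined by $\iota$, so $\mathcal QT=T\mathcal Q$.

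Replacing each $X_i$ by $gX_i$ preserves the law of the sample and replaces $f_0$ by $U_gf_0$. Thus $\mathbb Ef_0$ is equivariant, and $P\iota f_0$ has mean zero.

Let $J_{-i}$ be $J$ with the $i$th example omitted, and put $r_i=\rho J_{-i}f^\star$. Then $\|r_i\|_{\mathcal H}\le\|f^\star\|_{\mathcal H}$. The noiseless solution without example $i$ is $f^\star-r_i$, while $f_0=f^\star-\rho Jf^\star$. By the resolvent identity their difference is $JE_{X_i}^*r_i(X_i)$. The Efron–Stein inequality (A2) gives
$$\mathcal E\le M\sum_i\mathbb E\Big[\|P\iota JE_{X_i}^*\|_{\rm HS}^2\,\|r_i\|_{\mathcal H}^2\Big]\le M\|f^\star\|_{\mathcal H}^2V.\tag{4.3}$$
With Theorem 4.1, this proves the non-asymptotic claims.

Now put $V_0=N^\perp(\rho/n)/n=\mathbb E\|P\iota J_0E^*\|_{\rm HS}^2$. By independence and (1.2),
$$\mathbb E\|P\iota J_0(n\Sigma-S)\|_{\rm HS}^2\le MV_0.$$
Substitute $J=J_0+J_0(n\Sigma-S)J$ into the middle expression of (4.3). For the first summand use that $r_i$ is independent of $X_i$. For the second use $\|r_i\|_{\mathcal H}\le\|f^\star\|_{\mathcal H}$ and $JSJ\preceq1/(4\rho)$. We obtain
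$$\mathcal E\le2MV_0\Big(\mathbb E\|r_1\|_{\mathcal H}^2+\frac M{4\rho}\|f^\star\|_{\mathcal H}^2\Big).$$
Since $(\rho J_{-1})^2\preceq\rho J_{-1}$, applying (3.1) to $n-1$ examples gives
$$\mathbb E\|r_1\|_{\mathcal H}^2\le\big\langle f^\star,m((n-1)\Sigma+m)^{-1}f^\star\big\rangle.$$
This tends to zero because $\Sigma$ is injective and $m/n\to0$. So $\mathcal E=o(V_0)$, while $V=(1+o(1))V_0$ by (4.2). ∎

### 4.4 Special Cases

**Example 4.5 (Linear kernel).** Let $\mathcal G$ act on $\mathbb R^d$ by an orthogonal representation $\phi$, and let $k(x,y)=x^\top y\,I_p$. Take $\mu$ uniform on the sphere of radius $\sqrt d$. Then $M=d$ and $T$ is the projection onto the linear maps. It commutes with $P$, and $PT$ has rank $a=dp-\int\chi_\phi\chi_\psi\,dg$. Theorem 4.1 gives
$$V\ge\frac{na}{(n+d-1+\rho)^2}.$$
The corresponding term of (1.1) is $na/(nd+\rho)^2$, so the missing factor of $d^2$ is recovered.

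Standard Gaussian inputs, which (1.1) excludes, satisfy (1.2) with $M=d+2$. As $\rho\to0$ the bound becomes $na/(n+d+1)^2$. This is asymptotic to the exact ridgeless variance term of [1, Theorem 4.7], both as $n/d\to0$ and as $n/d\to\infty$.

The next result allows any measure-preserving action, so $\mathcal Q$ need not commute with $T$.

**Corollary 4.6 (Sobolev kernels).** Let $\mu$ be uniform on $\mathbb R^d/\mathbb Z^d$, let $s>d/2$, and let
$$k(x,y)=\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-s}e^{2\pi i\omega\cdot(x-y)}\,I_p.$$
Put $\alpha=d/(2s)$ and $c_0=\int_{\mathbb R^d}(1+|z|^{2s})^{-2}dz$. Suppose that
$$\beta=p-\int_{\mathcal G}\chi_\psi(g)\,\mu\{x:gx=x\}\,dg>0.$$

1. If $\rho\to\infty$ and $\rho/n\to0$, then $V\sim\beta c_0\,n^{-1}(n/\rho)^\alpha$.
2. There is $c>0$ such that, for all large $n$ and all $0<\rho\le n$,
$$\mathbb E[\Delta]\ge c\,\sigma^2\min\{1,\ n^{-1}(n/\rho)^\alpha\}.$$

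For a finite group acting freely almost everywhere, $\beta=p(1-1/|\mathcal G|)$.

*Proof.* The operator $T^2(T+\lambda)^{-2}$ is convolution with the function $\kappa_\lambda$ whose Fourier coefficients are $a_\omega=(1+\lambda(1+|\omega|^2)^s)^{-2}$. Taking the trace in the Fourier basis gives
$$N^\perp(\lambda)=p\,\kappa_\lambda(0)-\iint\chi_\psi(g)\,\kappa_\lambda(gx-x)\,d\mu(x)\,dg.$$
Comparison with an integral shows that $\kappa_\lambda(0)\sim c_0\lambda^{-\alpha}$ as $\lambda\to0$. The coefficients are unimodal along each coordinate line, so summation by parts gives
$$|1-e^{2\pi iz_j}|\,|\kappa_\lambda(z)|\le2\sum_{\omega:\,\omega_j=0}a_\omega=O(\lambda^{-(d-1)/(2s)}).$$
Thus $\kappa_\lambda(z)/\kappa_\lambda(0)\to0$ for $z\ne0$. This ratio is bounded by one in absolute value, so dominated convergence gives $N^\perp(\lambda)\sim\beta c_0\lambda^{-\alpha}$. Part 1 follows from (4.2).

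As $N^\perp$ is positive and continuous, $N^\perp(\lambda)\ge c_1\lambda^{-\alpha}$ on $(0,1]$ for some $c_1>0$. On the same interval,
$$\ell(\lambda)=\sqrt p\sum_\omega\big(1+\lambda(1+|\omega|^2)^s\big)^{-1}\le c_2\lambda^{-\alpha}.$$
For $n\ge1/\epsilon$, choose $\lambda\in[\rho/n,1]$ so that $y=\lambda^{-\alpha}/n$ equals $\min\{\epsilon,n^{-1}(n/\rho)^\alpha\}$. If $\epsilon$ is a small enough constant, Theorem 4.3 gives
$$\sqrt V\ge\sqrt{c_1y}-\tfrac73c_2y\ge\tfrac12\sqrt{c_1y}.$$
This proves part 2. ∎

## 5 The Linear Model

**Summary.** For Gaussian inputs the least squares gap is known exactly. We find how small it can be for other invariant inputs.

Let $\mathcal G$ act on $\mathbb R^d$ by an orthogonal representation $\phi$. Call the law of $X$ *admissible* if it is invariant, has a finite second moment and gives no mass to any linear hyperplane. Keep the noise model of Section 1.3, let $f^\star$ be linear and equivariant, and let $f$ be the least squares predictor. Define
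$$\Gamma=pI_d-\int_{\mathcal G}\chi_\psi(g)\phi(g)\,dg.$$
This is the partial trace over $\mathbb R^p$ of the orthogonal projection $1-\int\phi(g)\otimes\psi(g)\,dg$, so it is positive semi-definite. It commutes with $\phi$ because $\chi_\psi$ is a class function.

For isotropic Gaussian inputs and $n>d+1$, [1, Theorem 4.7] states that $\mathbb E[\Delta]=\sigma^2\operatorname{Tr}\Gamma/(n-d-1)$.

**Theorem 5.1.** For every admissible law and every $n\ge d$,
$$\mathbb E[\Delta]\ \ge\ \frac{\sigma^2}{n+1}\Big(\operatorname{Tr}\Gamma+\frac{(\operatorname{Tr}\Gamma^{1/2})^2}{n+1-d}\Big).\tag{5.1}$$
Moreover, fix $\psi$ and a representation $\phi_0$. Let $\phi$ be a direct sum of copies of $\phi_0$, and let $n\to\infty$ with $d/n\to\delta\in(0,1)$. Then the infimum of $\mathbb E[\Delta]$ over admissible laws is $1+o(1)$ times the right side of (5.1).

*Proof.* **Lower bound.** The matrix $\mathbb E[XX^\top]$ is positive definite and commutes with $\phi$. Whitening therefore changes neither admissibility nor $\Delta$, and we assume $\mathbb E[XX^\top]=I$.

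The matrix $S=\sum_{i\le n}X_iX_i^\top$ is almost surely invertible. Given the inputs, the least squares coefficients are unbiased with covariance $\sigma^2S^{-1}\otimes I_p$. The operator $\mathcal Q$ acts on coefficients as $\int\phi(g)\otimes\psi(g)\,dg$. Hence
$$\mathbb E[\Delta]=\sigma^2\,\mathbb E\operatorname{Tr}(\Gamma S^{-1}).$$

Add an independent input $X_{n+1}$. Write $C=\Gamma^{1/2}$, $A=\sum_{i\le n+1}X_iX_i^\top$ and $h_i=X_i^\top A^{-1}X_i$, which is almost surely below $1$. By isotropy and exchangeability,
$$(n+1)\,\mathbb E\operatorname{Tr}(\Gamma S^{-1})=\mathbb E\sum_{i=1}^{n+1}X_i^\top C(A-X_iX_i^\top)^{-1}CX_i.$$
By the Sherman–Morrison formula, the sum equals
$$\operatorname{Tr}(CA^{-1}CA)+\sum_i\frac{(X_i^\top CA^{-1}X_i)^2}{1-h_i}.$$
With $D=A^{-1/2}CA^{1/2}$, the first term is $\operatorname{Tr}(D^\top D)\ge\operatorname{Tr}(D^2)=\operatorname{Tr}\Gamma$. For the second term, note that
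$$\sum_iX_i^\top CA^{-1}X_i=\operatorname{Tr}C,\qquad\sum_i(1-h_i)=n+1-d.$$
Cauchy–Schwarz now gives (5.1).

**Attainment.** The distinct eigenvalues $\gamma_j$ of $\Gamma$ do not depend on the number of copies of $\phi_0$. Let $\Pi_j$ be the eigenprojections, with ranks $d_j$. Then $d_j/n\to\delta_j>0$ and $\sum_j\delta_j=\delta$. Fix probabilities $\pi_j>\delta_j$ summing to one, and set
$$X=\pi_\kappa^{-1/2}\Pi_\kappa Z+n^{-1}Z'.$$
Here $\kappa\sim\pi$, the vectors $Z,Z'$ are standard Gaussian, and all three are independent. Each $\Pi_j$ commutes with $\phi$, so this law is admissible. Its covariance is $(1+n^{-2})I$, so $\mathbb E[\Delta]=\sigma^2(1+n^{-2})\mathbb E\operatorname{Tr}(\Gamma S^{-1})$.

Write the design matrix as $\mathbf X_0+n^{-1}\mathbf Z'$, and let $n_j$ count the examples with $\kappa=j$. Given the counts, $S_0=\mathbf X_0^\top\mathbf X_0$ is block diagonal. Its $j$th block is $\pi_j^{-1}$ times a standard $d_j\times d_j$ Wishart matrix with $n_j$ degrees of freedom.

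Let $\Omega_0$ be the event that $|n_j-n\pi_j|\le n^{2/3}$ for all $j$. Let $\Omega\subset\Omega_0$ be the event that also $S_0\succeq cn$ and $\|\mathbf Z'\|_{\rm op}\le3\sqrt n$. For small fixed $c>0$, Hoeffding's inequality and (A3) show that $\mathbb P(\Omega^c)$ decays faster than any power of $n$. On $\Omega$ we have $S\succeq(1-O(1/n))S_0$. By (A4),
$$\mathbb E[\operatorname{Tr}(\Gamma S^{-1});\Omega]\le(1+o(1))\,\mathbb E\Big[\sum_j\frac{\gamma_jd_j\pi_j}{n_j-d_j-1};\Omega_0\Big]\longrightarrow\sum_j\gamma_j\delta_j+\sum_j\frac{\gamma_j\delta_j^2}{\pi_j-\delta_j}.$$

To handle $\Omega^c$, recall that $1/(S^{-1})_{ll}$ is the squared distance from column $l$ of the design to the span of the other columns. Condition on $\mathbf X_0$ and the other columns of $\mathbf Z'$. This squared distance is then $n^{-2}$ times a non-central $\chi^2_{n-d+1}$ variable, which stochastically dominates a central one. So $\mathbb E[(S^{-1})_{ll}^2]\le n^4$ for large $n$, and by Cauchy–Schwarz the contribution of $\Omega^c$ tends to zero.

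Finally, take $\pi_j-\delta_j$ proportional to $\delta_j(\sqrt{\gamma_j}+\epsilon)$ and let $\epsilon\to0$. The limit above tends to
$$\sum_j\gamma_j\delta_j+\frac{\big(\sum_j\delta_j\sqrt{\gamma_j}\big)^2}{1-\delta}.$$
After multiplication by $\sigma^2$, this is the limit of the right side of (5.1). ∎

When $\Gamma=I$, (5.1) reduces to Mourtada's bound $\sigma^2d/(n-d+1)$ [18]. In general $(\operatorname{Tr}\Gamma^{1/2})^2\le d\operatorname{Tr}\Gamma$, with equality only for multiples of the identity. So in the limit of Theorem 5.1, Gaussian inputs minimise the gap exactly when $\Gamma$ is such a multiple.

**Example 5.2 (Invariance).** If $p=1$ and $\psi$ is trivial, then $\Gamma$ is a projection whose rank $a$ is the codimension of the invariant subspace. The bound reads
$$\mathbb E[\Delta]\ge\frac{\sigma^2a}{n+1-d}\Big(1-\frac{d-a}{n+1}\Big).$$
The bracket is the factor by which an unfavourable input distribution can asymptotically reduce the Gaussian benefit.

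## 6 Connections and Extensions

Theorems 3.2 and 4.3 do not use the group, and the proof of Theorem 4.1 needs only that $P$ is an orthogonal projection with $Pf^\star=0$. The same bounds therefore measure the gain from projecting onto any closed subspace known to contain the target. If $\mu$ is not invariant, they apply to the $L_2(\mu)$ projection onto the closure of the equivariant functions, which in general differs from the Haar average.

Some questions remain open here. The upper and lower bounds separate when $\rho\ll M$, and Theorem 4.3 improves only the lower one. We give no positive lower bound on $\mathcal E$. Finally, like [1], we compare a predictor with its own average, and we do not decide when training with an averaged kernel does better still.

## Appendix: Useful Results

**(A1)** For a bounded operator $A$ between Hilbert spaces and $\rho>0$,
$$\min_h\{\|y-Ah\|^2+\rho\|h\|^2\}=\rho\langle y,(AA^*+\rho)^{-1}y\rangle.$$
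This follows by substituting the minimiser $h=A^*(AA^*+\rho)^{-1}y$.

**(A2)** Let $F$ and $F_1,\dots,F_n$ be square-integrable functions of independent variables $X_1,\dots,X_n$, with values in a separable Hilbert space. If $F_i$ does not depend on $X_i$, then $\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2$. This is [19, Theorem 3.1], applied to each coordinate.

**(A3)** For $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix $\mathbf Z$ lie in $[\sqrt N-\sqrt d-t,\ \sqrt N+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [20, Theorem II.13].

**(A4)** If moreover $N>d+1$, then $\mathbb E(\mathbf Z^\top\mathbf Z)^{-1}=(N-d-1)^{-1}I$. See [1, Appendix A].

## References

1. B. Elesedy. *Symmetry and Generalisation in Machine Learning.* DPhil thesis, University of Oxford. arXiv:2501.03858.
2. B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.
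3. B. Elesedy. Provably strict generalisation benefit for invariance in kernel methods. *NeurIPS*, 2021.
4. S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
5. A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.
6. B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.
7. H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt and R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.
8. B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.
9. B. Tahmasebi and M. Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032.
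10. D. Hsu, S. Kakade and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.* 14, 2014.
11. J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.
12. P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.
13. C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
14. Y. Li, H. Zhang and Q. Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809.
15. G. Ferrari-Trecate, C. Williams and M. Opper. Finite-dimensional approximation of Gaussian processes. *NIPS* 11, 1999.
16. M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS* 11, 1999.
17. F. Bach and É. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS* 26, 2013.
18. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.
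19. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
20. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
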